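\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\spn}{sp}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{A Short Regret Analysis for Reinforcement Learning in Periodic MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the regret bounds of Aniket and Chattopadhyay for PUCRL2 and PUCRLB, two algorithms for average reward learning in a periodic Markov decision process (MDP). We prove both bounds by one short argument. It rescales the vector returned by the planner, uses only the planner's stopping test, and charges every loss except one martingale to a single sum. It needs neither the optimality theory of extended MDPs nor a logarithmic bound on the number of episodes. For PUCRL2 we recover the original bound with its constant $34$. For PUCRLB we obtain the same constant and remove the second-order term.
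\end{abstract}

\section{Introduction}
In online reinforcement learning (RL), an agent collects rewards in an MDP whose parameters it has to estimate along the way. In a periodic MDP (PMDP), these parameters repeat every $N$ steps. Aniket and Chattopadhyay \cite{AC} attach the period index to the state and propose two optimistic algorithms, PUCRL2 and PUCRLB. Their main results are regret bounds with factors $N$ and $\sqrt N$ respectively, each with its own proof.

Those proofs adapt analyses for stationary MDPs. The authors of \cite{JOA} introduce UCRL2 and extended value iteration (EVI). Their scheme of optimism, telescoping and summing confidence widths is also the scheme of this note. The authors of \cite{Fruit,FPL} analyse confidence sets of empirical Bernstein type. The authors of \cite{BT} bound the span of the optimal bias by the optimal gain times the diameter. The simplest earlier analysis that we know is in \cite[Chapter 38]{LS}; it treats known rewards and exact planning, with an unspecified constant. More recently, \cite{BG} studies EVI-based algorithms through fixed points of the extended Bellman operator, and \cite{ZZC} obtains minimax rates with a different algorithm.

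This note makes the following contributions:
\begin{itemize}
\item In Appendix~\ref{app:one}, we prove the PUCRL2 bound. A rescaling replaces the study of the EVI iterates and of the optimistic MDP. Policy switches are paid for by the sum that already pays for estimation errors.
\item In Appendix~\ref{app:two}, we check that the same argument applies to PUCRLB, so that no second regret analysis is needed. The resulting bound is slightly stronger than that of \cite{AC}.
\end{itemize}
The regret proofs quote only two standard concentration inequalities, stated in Section~\ref{sec:problem}.

\section{Problem Formulation}\label{sec:problem}
The PMDP has $S$ states, $A$ actions and a known period $N\ge2$. If its state at time $t$ is $s_t$, the augmented MDP (AMDP) $M$ is in state $x_t=(s_t,((t-1)\bmod N)+1)$. There are $Z=SNA$ pairs $z=((s,n),a)$. Playing $z$ gives a reward in $[0,1]$ with mean $r(z)$, and a next state $(s',n+1)$ with $s'\sim p(z)$; period indices are taken modulo $N$. As usual, we realise the process by giving each pair an i.i.d.\ list of outcomes, whose $l$-th entry is used at the $l$-th visit. We write $z_t=(x_t,a_t)$, and $r_t$ for the reward at time $t$.

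For a candidate transition vector $q$ at $z$ and a function $h$ on augmented states, let $q\cdot h=\sum_{s'}q(s')h(s',n+1)$. Let $\spn(h)=\max h-\min h$. With $\rho^*$ the optimal long-run average reward of $M$, the regret is
\[
\Delta(T)=\sum_{t=1}^T(\rho^*-r_t).
\]
The diameter $D=D_{aug}\ge1$ is the maximum, over augmented states $x\neq y$, of the least expected number of steps in which a policy reaches $y$ from $x$. We assume $D<\infty$ and $\rho^*>0$, since otherwise there is nothing to prove.

We use the following inequalities.

\emph{Hoeffding--Azuma} \cite{Hoeffding}. Let $(\mathcal F_t)$ be a filtration and let $Y_t\in[0,H]$ be $\mathcal F_{t+1}$-measurable. Each of the two sums $\pm\sum_{t\le T}(\E[Y_t|\mathcal F_t]-Y_t)$ exceeds $\lambda>0$ with probability at most $\exp(-2\lambda^2/(TH^2))$.

\emph{Empirical Bernstein} \cite[Theorem 1]{AMS}. Let $l$ i.i.d.\ variables in $[0,1]$ have mean $\mu$, empirical mean $\hat\mu$ and empirical variance $\hat\sigma^2$ (normalised by $l$). For $\lambda>0$, with probability at least $1-3e^{-\lambda}$,
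\[
|\hat\mu-\mu|\le\hat\sigma\sqrt{2\lambda/l}+3\lambda/l .
\]

\section{Algorithms for known period}
We recall the algorithms of \cite{AC}. Both take a confidence parameter $\delta\in(0,1)$.

\subsection{PUCRL2 algorithm}
Episode $k$ starts at time $t_k$. Let $c_k(z)$ and $v_k(z)$ count the visits to $z$ before and during this episode, and let $n_k(z)=\max\{1,c_k(z)\}\le t_k$. Let $\hat r_k(z)$ and $\hat p_k(z)$ be the empirical mean reward and transition frequencies, set to zero if $c_k(z)=0$.\footnote{The pseudocode of \cite{AC} also applies $\max\{1,\cdot\}$ to transition counts, which would not give a probability vector. We use plain frequencies, as the proofs in \cite{AC} do.} The confidence sets $\mathcal R_k(z)$ and $\mathcal P_k(z)$ consist of the numbers $b$ and the probability vectors $q$ with
\begin{align}
|b-\hat r_k(z)|&\le\sqrt{\frac{7\log(2SAt_k/\delta)}{2n_k(z)}},\label{eq:R}\\
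\|q-\hat p_k(z)\|_1&\le\sqrt{\frac{14SN\log(2At_k/\delta)}{n_k(z)}}.\label{eq:P}
\end{align}
Let $\mathcal M_k$ be the set of AMDPs whose parameters lie in these sets. The agent obtains a policy $\tilde\pi_k$ from Modified-EVI with accuracy $\epsilon_k=1/\sqrt{t_k}$, and follows it until a count doubles. We need only this consequence of the rule:
\begin{equation}\label{eq:double}
\begin{gathered}
v_k(z)\le n_k(z)\text{ for all }z,\text{ with equality}\\
\text{for some }z\text{ if episode }k\text{ is complete.}
\end{gathered}
\end{equation}

\subsection{Modified-EVI}
Define the optimistic Bellman operator
\[
F_kh(x)=\max_a\Big\{\max\mathcal R_k(x,a)+\max_{q\in\mathcal P_k(x,a)}q\cdot h\Big\}.
\]
For a fixed $\tau\in(0,1)$, the planner starts from $u_0=0$ and computes $u_{i+1}=F_k(\tau u_i)+(1-\tau)u_i$, up to an additive constant. It stops when $\spn(u_{i+1}-u_i)\le\epsilon_k$ and returns the maximising actions of that iteration. Put $h_k=\tau u_i$ for this last $i$. Then $u_{i+1}-u_i$ differs from $F_kh_k-h_k$ by a constant, so
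\begin{equation}\label{eq:stop}
\begin{gathered}
\spn(F_kh_k-h_k)\le1/\sqrt{t_k},\text{ and}\\
\tilde\pi_k(x)\text{ attains the maximum in }F_kh_k(x).
\end{gathered}
\end{equation}
The regret analysis uses nothing else about the planner. For completeness, Appendix~\ref{app:halt} checks that it does stop.

\subsection{Analysis}
\begin{theorem}\label{thm:one}
With probability at least $1-\delta$, PUCRL2 satisfies, for all $T\ge2$,
\[
\Delta(T)\le34D_{aug}SN\sqrt{AT\log(T/\delta)}.
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:one}.
\end{proof}

\subsection{PUCRLB algorithm}
PUCRLB takes $\epsilon_k=1/t_k$, so \eqref{eq:double} and \eqref{eq:stop} still hold. The only other change is in the confidence sets. The reward $b$ and each coordinate of the probability vector $q$ must lie in $[0,1]$ and within
\begin{equation}\label{eq:B}
2\hat\sigma\sqrt{\frac{\log(6Zn_k(z)/\delta)}{n_k(z)}}+\frac{6\log(6Zn_k(z)/\delta)}{n_k(z)}
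\end{equation}
of their estimates. For $b$, $\hat\sigma^2$ is the empirical variance of the rewards at $z$. For $q(s')$, it is $\hat p_k(s'|z)(1-\hat p_k(s'|z))$.

\begin{theorem}\label{thm:two}
With probability at least $1-\delta$, PUCRLB satisfies, for all $T\ge2$,
\[
\Delta(T)\le34D_{aug}S\sqrt{NAT\log(T/\delta)}.
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:two}.
\end{proof}

Theorem~\ref{thm:one} is \cite[Theorem 1]{AC}. Theorem~\ref{thm:two} implies \cite[Theorem 2]{AC}, which has an unspecified constant and the additional term $D_{aug}S^2NA\log(T/\delta)\log T$.

\subsection{Comparison with earlier proofs}
Three parts of the earlier arguments become unnecessary.

\emph{The optimistic MDP.} The proofs in \cite{AC,JOA} compare $\tilde\pi_k$ with the optimal gain of an extended MDP, and bound the span of the EVI iterates by viewing them as finite-horizon values. In \cite{AC} this also requires the diameter after an aperiodicity transformation. The proof in \cite{LS} needs an exact solution of the extended optimality equation. We apply the gain-times-diameter argument of \cite{BT,LS} to $h_k$ in the true MDP, and then rescale $h_k$. This also handles optimistic rewards above $1$, which \eqref{eq:R} allows and the usual span bound excludes.

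\emph{The episode count.} All of \cite{AC,JOA,LS} rely on a separate logarithmic bound on the number $m$ of episodes. We use only $m\le W+1$, where $W=\sum_{k,z}v_k(z)/\sqrt{n_k(z)}$ has to be estimated anyway. A determinant plays a similar double role for rarely switching linear bandits \cite{APS}.

\emph{The second regret analysis.} In \cite{AC,Fruit,FPL}, the two terms of \eqref{eq:B} are summed over time separately. We first truncate at the trivial bound $1$, a familiar device. The Bernstein sets then obey the same width bound as \eqref{eq:R}--\eqref{eq:P}, with $S$ in place of $SN$.

As a result, no terms of different orders remain to be balanced, and the constant comes from one line of arithmetic.

\section{Conclusion}
Both regret bounds for periodic MDPs follow from the coverage and width of the confidence sets, the doubling rule and the planner's stopping test. The argument keeps the linear dependence on $D_{aug}$ found in \cite{AC}. It does not replace the variance analysis by which \cite{FPL} obtains a leading term with the square root of the diameter.

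\appendices

\section{PROOF OF THEOREM 1}\label{app:one}
Let $H=D+1$ and $\ell_k=\log(6Zt_k/\delta)$. In Appendix~\ref{sub:conf} we verify two properties of the confidence sets, with $\Gamma=SN$. The first is coverage:
\begin{equation}\label{eq:cover}
\mathbb P(M\notin\mathcal M_k\text{ for some }k)\le\delta/3.
\end{equation}
The second is a width bound: for all $b,b'\in\mathcal R_k(z)$ and $q,q'\in\mathcal P_k(z)$,
\begin{equation}\label{eq:width}
|b-b'|+\frac D2\|q-q'\|_1\le H\sqrt{\frac{14\Gamma\ell_k}{n_k(z)}}.
\end{equation}
Appendices~\ref{sub:good}--\ref{sub:end} use only \eqref{eq:double}, \eqref{eq:stop}, \eqref{eq:cover} and \eqref{eq:width}, for an arbitrary $\Gamma\ge1$. They show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
\Delta(T)\le17H\sqrt{\Gamma ZT\log(T/\delta)}\quad\text{for all }T\ge2.
\end{equation}
Since $H\le2D_{aug}$, the theorem follows.\footnote{The displayed definition of $D_{aug}$ in \cite{AC} can also be read as allowing only starting states $(s,1)$. This smaller quantity $D'$ still satisfies $H\le2D'$, so both theorems hold under either reading. Indeed, $D'=D$ if $S=1$. If $S\ge2$, then $D'\ge N$, and $D\le N-1+D'$ by first waiting for period index $1$.}

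\subsection{Confidence regions}\label{sub:conf}
By \eqref{eq:R} and \eqref{eq:P}, both $|b-b'|$ and $\frac12\|q-q'\|_1$ are at most $\sqrt{14SN\ell_k/n_k(z)}$. This gives \eqref{eq:width}.

At an unvisited pair the radii exceed $1$, so the true parameters are covered. Now fix $z=((s,n),a)$ and $l\ge1$. The $l$-th visit to $z$ cannot occur before time $j=n+(l-1)N$. Hence, if coverage fails at $z$ in some episode with $c_k(z)=l$, then the first $l$ outcomes of $z$ violate \eqref{eq:R} or \eqref{eq:P} for the true parameters, with $j$ in place of $t_k$. We have $\|\hat p-p\|_1=2\max_B(\hat p(B)-p(B))$, where $B$ ranges over the $2^S$ sets of states. By Hoeffding's inequality, the violation has probability at most
\[
2\Big(\frac{\delta}{2SAj}\Big)^{7}+2^S\Big(\frac{\delta}{2Aj}\Big)^{7SN}\le\frac{\delta}{32SAj^2}.
\]
The map $(n,l)\mapsto j$ is injective, so summing over $s$, $a$ and $j\ge1$ gives \eqref{eq:cover}.

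\subsection{Episodes with $M\in\mathcal M_k$}\label{sub:good}
\begin{lemma}\label{lem:potential}
If $M\in\mathcal M_k$, there is a function $w_k$ with values in $[0,D]$, determined by $M$ and the history at time $t_k$, with the following property. For every $x$ and $z=(x,\tilde\pi_k(x))$, some $b\in\mathcal R_k(z)$ and $q\in\mathcal P_k(z)$ satisfy
\begin{equation}\label{eq:potential}
\rho^*\le b+q\cdot w_k-w_k(x)+1/\sqrt{t_k}.
\end{equation}
\end{lemma}
\begin{proof}
Let $h=h_k$ and $g=\max(F_kh-h)$. Since $M\in\mathcal M_k$,
\[
r(x,a)+p(x,a)\cdot h-h(x)\le g\quad\text{for all }x,a.
\]
Run any policy in $M$ from any state $x$ for $\eta$ steps, where $\eta$ is a bounded stopping time. Summing along this run and taking expectations gives
\[
\E\Big[\sum_{t\le\eta}r_t+h(x_{\eta+1})\Big]-h(x)\le g\,\E\eta.
\]
First take $\eta$ constant, divide by it and let it grow. This gives $\rho^*\le g$. Next take a fastest policy from $x$ to $y$, stop on reaching $y$ or after $j$ steps, and let $j\to\infty$. As rewards are nonnegative, $h(y)-h(x)\le gD$. Thus
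\begin{equation}\label{eq:span}
\spn(h)\le gD.
\end{equation}

Put $\theta=\rho^*/g\in(0,1]$ and $w_k=\theta(h-\min h)$, so that $0\le w_k\le\rho^*D\le D$. By \eqref{eq:stop}, the maximisers $b,q$ at $z$ satisfy
\[
g\le(b+1/\sqrt{t_k})+q\cdot h-h(x).
\]
Multiply by $\theta$. The bracket is nonnegative because $b\ge r(z)$, so its factor $\theta$ may be dropped. This is \eqref{eq:potential}.
\end{proof}
When $M\notin\mathcal M_k$, we set $w_k=0$.

\subsection{Summing over episodes}
Fix $T$. Let $m$ be the number of episodes begun by time $T$, with the last one cut off at $T$, and define
\[
W=\sum_{k\le m}\sum_z\frac{v_k(z)}{\sqrt{n_k(z)}}.
\]
We claim that
\begin{equation}\label{eq:W}
m-1\le W\le(1+\sqrt2)\sqrt{ZT}.
\end{equation}
By \eqref{eq:double}, each complete episode contributes a term $\sqrt{n_k(z)}\ge1$, which proves the lower bound. The upper bound is from \cite{JOA}. To prove it, fix $z$ and note that $c_k\le n_k$ and $c_{k+1}=c_k+v_k\le2n_k$. Therefore
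\[
\frac{v_k}{\sqrt{n_k}}=\frac{c_{k+1}-c_k}{\sqrt{n_k}}\le(1+\sqrt2)(\sqrt{c_{k+1}}-\sqrt{c_k}).
\]
This telescopes in $k$, and $\sum_z\sqrt{c_{m+1}(z)}\le\sqrt{ZT}$ by the Cauchy--Schwarz inequality.

\subsection{Completing the proof}\label{sub:end}
If $2\le T\le6Z$, then $\Delta(T)\le T\le\sqrt{6ZT}$, which is below the bound in \eqref{eq:goal}. So let $T>6Z$, and put $L=\log(T/\delta)\ge1$ and $\kappa=\sqrt{28\Gamma L}$. Note that $\ell_k\le2L$ for $k\le m$.

Let $\mathcal F_t$ be the history up to the choice of $a_t$. For $t$ in episode $k$, let $Y_t=r_t+w_k(x_{t+1})\in[0,H]$ and
\[
\xi_t=\E[Y_t|\mathcal F_t]-Y_t=r(z_t)+p(z_t)\cdot w_k-Y_t.
\]
By Hoeffding--Azuma, $\sum_{t\le T}\xi_t>H\sqrt{TL}$ has probability at most $(\delta/T)^2$. These probabilities sum over $T>6Z\ge12$ to at most $\delta/12$. By \eqref{eq:cover}, with probability at least $1-\delta$ none of these events occurs and $M\in\mathcal M_k$ for all $k$. Assume this from now on.

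Since $w_k$ takes values in $[0,D]$, any probability vectors $q,q'$ satisfy $(q-q')\cdot w_k\le\frac D2\|q-q'\|_1$. By \eqref{eq:width}, replacing $b,q$ in \eqref{eq:potential} by $r(z_t),p(z_t)$ therefore costs at most $H\kappa/\sqrt{n_k(z_t)}$. Using $n_k(z_t)\le t_k$, we obtain
\[
\rho^*-r_t\le\xi_t+w_k(x_{t+1})-w_k(x_t)+\frac{H\kappa+1}{\sqrt{n_k(z_t)}}.
\]
The differences of $w_k$ telescope to at most $D$ in each episode. Summing over $t$ and using both halves of \eqref{eq:W},
\begin{align*}
\Delta(T)&\le H\sqrt{TL}+Dm+(H\kappa+1)W\\
&\le H\big(\sqrt{TL}+1+(\kappa+1)W\big)\\
&\le H\big(\sqrt2+(\sqrt{28}+1)(1+\sqrt2)\big)\sqrt{\Gamma ZTL}.
\end{align*}
The last step uses $Z\ge2$ and $\Gamma,L\ge1$. The numerical factor is less than $17$, which proves \eqref{eq:goal}. \qed

\section{PROOF OF THEOREM 2}\label{app:two}
By Appendix~\ref{app:one}, it suffices to verify \eqref{eq:cover} and \eqref{eq:width} with $\Gamma=S$.

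\subsection{Coverage}
At an unvisited pair the radius \eqref{eq:B} exceeds $1$. After $l\ge1$ visits, it is exactly the empirical Bernstein radius for $\lambda=2\log(6Zl/\delta)$. There are $Z(S+1)\le Z^2$ estimated means, so coverage fails with probability at most
\[
Z^2\sum_{l\ge1}3\Big(\frac{\delta}{6Zl}\Big)^2=\frac{\pi^2\delta^2}{72}\le\frac\delta3.
\]

\subsection{Width}
Put $y=\sqrt{S\ell_k/n_k(z)}$ and $\phi=\min\{1,2y+6y^2\}$. Then $\phi\le\sqrt{14}\,y$. This is clear if $y\ge1/\sqrt{14}$, and otherwise $2+6y<\sqrt{14}$. It remains to bound the left side of \eqref{eq:width} by $H\phi$.

Since $\sum_{s'}\sqrt{\hat p_k(s'|z)}\le\sqrt S$, the $S$ transition radii add up to at most $2y+6y^2$. Hence $\frac12\|q-q'\|_1\le\phi$. The reward variance is at most $1/4$, so $|b-b'|\le\min\{1,2y+12y^2/S\}$. If $S\ge2$, this is at most $\phi$, and the total is at most $(1+D)\phi=H\phi$. If $S=1$, then $q=q'$, and the total is at most $2\phi\le H\phi$. \qed

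\section{TERMINATION OF MODIFIED-EVI}\label{app:halt}
This appendix only confirms that the algorithms are well defined. We use Ishikawa's result \cite{Ishikawa}, as is done for non-linear eigenproblems in \cite{GS}. It states that if $F$ is a nonexpansive self-map of a Banach space, $0<\tau<1$, and the iterates $f_{i+1}=(1-\tau)f_i+\tau Ff_i$ are bounded, then $Ff_i-f_i\to0$.

Omit the additive constants in Modified-EVI, which do not affect its stopping test. Then $f_i=\tau u_i$ follows this recursion with $F=F_k$. The map $F_k$ is monotone and commutes with adding constants, so it is nonexpansive for both $\|\cdot\|_\infty$ and $\spn$. In particular, $\|F_kf_i-f_i\|_\infty=\|f_{i+1}-f_i\|_\infty/\tau$ is nonincreasing.

The set $\mathcal M_k$ always contains an AMDP with rewards $\hat r_k\ge0$ and transition vectors of full support: perturb $\hat p_k(z)$ slightly, or take the uniform vector if $z$ is unvisited. This AMDP has finite diameter. The proof of \eqref{eq:span} did not use the stopping test, so it applies to this AMDP and each $f_i$, and shows that $\spn(f_i)$ is bounded. Ishikawa's result, on functions modulo constants with the norm $\spn$, now gives $\spn(F_kf_i-f_i)\to0$. Hence the planner stops.

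\end{document}
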